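\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\op}{\mathrm{op}}

\title{On-manifold Adversarial Training Beyond Gaussian Data\\ and Euclidean Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao et al.\ (2022) gave a closed form for the Gaussian model learned by on-manifold adversarial training. Their theorem assumes Gaussian data and an $\ell_2$ attack whose budget holds only on average. We study the original problem, in which every sample must respect the budget, and we go beyond both assumptions. For every distribution with finite second moments and every linear generator, the closed form is optimal up to $\frac12\Ent(Q)$ nats, where $Q$ is one explicit quadratic form of the data. For every log-concave distribution this error is at most a universal constant, and the true optimal model is within Kullback--Leibler divergence $O(m^{-1/2})$ of the closed form. Here $m$ is the effective number of attacked directions. This rate is optimal, and it requires no symmetry and no condition on the spectrum or the ambient dimension. In the Gaussian setting we also treat all $\ell_p$ attacks. For $p>2$ we give a different formula, optimal up to $1/p$ nats. For $p<2$ the solution is water-filling to leading order.
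\end{abstract}

\section{Introduction}

Small perturbations of the input can change the prediction of a trained model, and such perturbations need not leave the data manifold \citep{stutz}. To understand what a model learns when it is trained against them, \citet{xiao} studied the Gaussian likelihood model of \citet{ilyas} with an attacker who moves the latent code of a linear generator. Their main results (Thm.~5.3 and 5.4 there) are closed forms for the learned covariance under generative and eigenspace attacks.

These closed forms solve a modified problem. Adversarial training requires $\|\Delta z\|\le\varepsilon$ for each sample, whereas the modified problem constrains only the mean square of $\Delta z$. The derivation is also for Gaussian data, a generator aligned with the principal axes, and the Euclidean norm. We ask the following question.
\begin{center}
\emph{For which data and which attacks does the closed form describe\\ what adversarial training actually learns?}
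\end{center}

There are two difficulties. With a budget for each sample, the Lagrange multiplier of the attack is random and the optimal attack is nonlinear. For non-Gaussian data, no symmetry forces the learned mean to equal the data mean, or the learned covariance to share the data's eigenvectors. The problem therefore cannot be solved one eigenvalue at a time.

\begin{table}[h]
\centering
\caption{Results for the original problem. The last two columns compare an explicit formula with the true optimum. The effective dimension $m$ and the variable $Q$ are defined in Sec.~\ref{sec:setup}; $C$ is universal.}
\label{tab}
\begin{tabular}{llccl}
\hline
Data & Attack & Excess risk & KL divergence & \\
\hline
finite second moments & $\ell_2$ & $\frac12\Ent(Q)$ & $\frac12\Ent(Q)$ & Thm.~\ref{thm:risk}\\
log-concave & $\ell_2$ & $C$ & $C/\sqrt m$, optimal rate & Thm.~\ref{thm:shift}\\
Gaussian & $\ell_p$, $2<p\le\infty$ & $1/p$ & $1/p$ & Thm.~\ref{thm:lp}\\
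Gaussian & $\ell_p$, $1\le p<2$ & $o(q)$ as $m\to\infty$ & $o(q)$ as $m\to\infty$ & Thm.~\ref{thm:lp}\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} collects the results, with $q$ the latent dimension. We make three contributions.
\begin{itemize}
\item We bound the gap between the values of the original and modified problems for all distributions, by an entropy inequality with the best possible constant.
\item Our main result shows that the closed form is universal. For all log-concave data, and more generally under a thin-shell condition, the true solution converges to it in KL divergence at the optimal rate $m^{-1/2}$. The generator need not be aligned with the data.
\item We find the formulas that replace the closed form for every $\ell_p$ attack. Their form changes at $p=2$.
\end{itemize}

\section{Related Work}

\paragraph{Averaged budgets} The closed form for attacks on the whole input space is due to \citet{ilyas}, and \citet{xiao} extended it to latent and eigenspace attacks. The modified problem is a 2-Wasserstein distributionally robust problem. In that language the same eigenvalue map is the Wasserstein shrinkage estimator of \citet{nguyen}, first posted in 2018. We claim no novelty for the $\ell_2$ formula or for its optimality in the modified problem.

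\paragraph{Per-sample budgets} \citet{bertsimas} gave algorithms for maximum likelihood with per-sample perturbations. \citet{xie} studied the per-sample precision matrix problem, including small-radius asymptotics and a surrogate for $\ell_\infty$ attacks. Thm.~2.3 of that paper (March 2026 version) states that the $\ell_2$ problem is equivalent to the Wasserstein one. The reformulation behind it uses one multiplier for all samples, and Sec.~\ref{sec:warm} shows that the two problems differ already in dimension one. Our results bound this difference.

\paragraph{Tools} We use the thin-shell theorem of \citet{klartag} to verify our hypothesis for log-concave data. The multiplier description of the optimal $\ell_2$ attack is the classical trust-region solution \citep{more}. Convexity along matrix exponentials is a familiar device in covariance estimation \citep{wiesel}, and water-filling is the classical allocation rule for parallel Gaussian channels \citep{cover}.

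\section{On-manifold Adversarial Training}
\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{L^r}$ for moments of random variables. For matrices, $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$ are the operator, Frobenius and trace norms. A random vector is \emph{isotropic} if it has mean zero and identity covariance. All proofs are in Appendix~\ref{app}.

\paragraph{The original problem} Let $x\in\R^d$ have any law with mean $\mu_*$ and covariance $\Sigma_*$. In the two-class model, $x$ is the input multiplied by its label. Let $\ell(\cdot\,;\Theta)$ be the negative log-density of $\mathcal N(\mu,\Sigma)$, where $\Theta=(\mu,\Sigma)$ and $\Sigma\succ0$. Given a generator $W\in\R^{d\times q}$, $W\ne0$, and $\varepsilon>0$, adversarial training minimizes
\begin{equation}\label{eq:orig}
\cL_p(\Theta)=\E\max_{\|\Delta z\|_p\le\varepsilon}\ell(x+W\Delta z;\Theta).
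\end{equation}
We assume $\Sigma_*+WW^T\succ0$. Otherwise all attacked points lie in a proper affine subspace, and the likelihood is taken in that subspace. Write $\KL(\Theta\|\Theta')$ for the divergence between the two Gaussians, and $V(\Sigma)=\frac12\log\det(2\pi e\Sigma)$.

\begin{lemma}[Robust solution]\label{lem:exist}
For $1\le p\le\infty$, $\cL_p$ has a unique minimizer $\Theta_r=(\mu_r,\Sigma_r)$, and
\[
\KL(\Theta_r\|\Theta)\le\cL_p(\Theta)-\cL_p(\Theta_r)\quad\text{for all }\Theta.
\]
If an admissible, possibly randomized, attack produces data of covariance $\Sigma'\succ0$, then $\cL_p(\Theta_r)\ge V(\Sigma')$.
\end{lemma}

\paragraph{The closed form} Two positive semidefinite matrices can be diagonalized by one congruence. Thus there are an invertible $U$ and an isotropic $\xi\in\R^d$ with
\begin{equation}\label{eq:diag}
x=\mu_*+U\diag(\sqrt{\lambda_i})\,\xi,\qquad WW^T=U\diag(w_i)U^T .
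\end{equation}
The coordinates $\xi_i$ with $\lambda_i=0$ are auxiliary; one may take independent standard Gaussians. Define
\begin{equation}\label{eq:closed}
\bar\lambda_i=\frac14\Big(\sqrt{\lambda_i}+\sqrt{\lambda_i+4w_i/L}\Big)^2,\qquad
a_i=\frac{w_i}{L\bar\lambda_i}=1-\sqrt{\lambda_i/\bar\lambda_i}\in[0,1],
\end{equation}
where $L>0$ solves $\sum_ia_i=L\varepsilon^2$. There is exactly one solution, because $\sum_ia_i$ is positive, continuous and nonincreasing in $L$. Put
\[
\bar\Sigma=U\diag(\bar\lambda_i)U^T,\quad \bar\Theta=(\mu_*,\bar\Sigma),\quad
A=\diag(a_i),\quad m=\tr A,\quad Q=\xi^TA\xi .
\]
Eq.~\eqref{eq:closed} is the formula of \citet{xiao}, in whose setting $U$ is orthogonal. For generative attacks, $x$ is the reconstructed sample and $W$ is the probabilistic PCA loading matrix. For eigenspace attacks, $w_i=1$ for $i\le q$ and $w_i=0$ otherwise. The variable $Q/L$ is the squared length of the optimal attack in the modified problem.

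\paragraph{Effective dimension} The number $m$ counts the directions on which the attack has an effect. For generative attacks on data of rank $q$ we have $w_i=\lambda_i$, which gives $m=q\varepsilon/(\varepsilon+\sqrt q)$. For regular attacks ($W=I$) we have $m\ge d-\operatorname{rank}\Sigma_*$.

\paragraph{Normal form} Let $p=2$ and apply the map $x\mapsto\diag(\bar\lambda_i^{-1/2})U^{-1}(x-\mu_*)$. This adds the same constant to $\cL_2$ and $V$, and it preserves KL divergences. The attack ellipsoid has shape matrix $\varepsilon^2\diag(w_i/\bar\lambda_i)=mA$. So the attacked data and the closed form become
\begin{equation}\label{eq:normal}
y=(I-A)\xi+A^{1/2}\delta,\qquad |\delta|^2\le m,\qquad\bar\Theta=(0,I).
\end{equation}
Conversely, every nonzero diagonal $0\preceq A\preceq I$ arises in this way, from $x=(I-A)\xi$, $W=A^{1/2}$ and $\varepsilon^2=\tr A$.

\section{Warm-up: Rotation-invariant Data}
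\label{sec:warm}

In \eqref{eq:normal}, let $A=aI$ with $0<a<1$, and let the law of $\xi$ be invariant under orthogonal maps. By uniqueness, $\Theta_r=(0,sI)$. The best attack is radial and gives $|y|=(1-a)|\xi|+a\sqrt d$. With $r=\E|\xi|/\sqrt d$, minimizing over $s$ yields
\begin{equation}\label{eq:warm}
s=1-2a(1-a)(1-r),\qquad V(\bar\Sigma)-\cL_2(\Theta_r)=-\frac d2\log s .
\end{equation}
Here the closed form is exact only if $|\xi|$ is constant. For Gaussian data, $r=1-\frac1{4d}+O(d^{-2})$, so at $a=\frac12$ the gap in \eqref{eq:warm} tends to $\frac1{16}$. If instead $r<1$ is fixed, both the gap and $\KL(\Theta_r\|\bar\Theta)$ grow linearly in $d$.

\paragraph{Take-away Message} The gap between the two optimal values need not vanish in high dimension. It can be bounded independently of the dimension only under some concentration assumption.

\section{Theoretical Analysis: Euclidean Attacks on General Data}

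\subsection{Theoretical Model Setup}

We say that an isotropic $\xi$ is \emph{$\kappa$-thin-shell} if
\begin{equation}\label{eq:thin}
\big\|\,|\Pi\xi|^2-k\,\big\|_{L^4}\le\kappa\sqrt k
\quad\text{for every orthogonal projection $\Pi$, where $k=\operatorname{rank}\Pi$.}
\end{equation}
The condition is invariant under orthogonal maps. It holds in two broad settings.

\paragraph{Log-concave data} If $x$ is log-concave, then $\xi$ can be taken log-concave, and $\Pi\xi$ is isotropic and log-concave in the range of $\Pi$. \citet[Thm.~1.1]{klartag} proved that $\operatorname{Var}|\omega|^2\le Ck$ for every isotropic log-concave $\omega\in\R^k$. Polynomials of degree two in a log-concave vector satisfy $\|f\|_{L^4}\le C\|f\|_{L^2}$ \citep{carbery}. Both constants are universal, so \eqref{eq:thin} holds with a universal $\kappa$.

\paragraph{Independent factors} Let $\omega\in\R^d$ be isotropic with independent coordinates. Then $\|\omega^TM\omega-\tr M\|_{L^4}\le C\max_i\|\omega_i\|_{L^8}^2\|M\|_F$ for all $M$ \citep{whittle}. If $x$ is an affine image of $\omega$, then $\xi$ can be taken to be an orthogonal image of $\omega$. So \eqref{eq:thin} also covers discrete and skewed factors with bounded eighth moments.

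\subsection{Excess Risk Analysis}

We measure the excess adversarial risk of the closed form over the true optimum. For a random variable $Q\ge0$, let $\Ent(Q)=\E[Q\log(Q/\E Q)]$.

\begin{theorem}[Excess risk of the closed form]\label{thm:risk}
For every distribution with finite second moments, every $W$ and every $\varepsilon>0$,
\begin{equation}\label{eq:risk}
\KL(\Theta_r\|\bar\Theta)\le\cL_2(\bar\Theta)-\cL_2(\Theta_r)\le V(\bar\Sigma)-\cL_2(\Theta_r)\le\frac12\Ent(Q).
\end{equation}
The factor $\frac12$ in the last inequality cannot be decreased. Moreover, $\Ent(Q)\le1$ if $\xi$ is Gaussian, and $\Ent(Q)\le\kappa^2$ if $\xi$ is $\kappa$-thin-shell.
\end{theorem}

The number $V(\bar\Sigma)$ is the optimal value of the modified problem. The theorem applies in particular to empirical distributions, where the right side can be computed from the sample.

\subsection{Adversarial Distribution Shifts}

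The following theorem is our main result. Although the two optimal values can stay a constant apart, the two learned models merge.

\begin{theorem}[Optimal solution of the original problem]\label{thm:shift}
Let $p=2$ and let $\xi$ be $\kappa$-thin-shell. For every $d$, $q$, $\Sigma_*$, $W$ and $\varepsilon>0$,
\[
\KL(\Theta_r\|\bar\Theta)\le\frac{C_\kappa}{\sqrt m},\qquad
(\mu_r-\mu_*)^T\bar\Sigma^{-1}(\mu_r-\mu_*)\le\frac{C_\kappa}{m},
\]
where $C_\kappa$ depends only on $\kappa$. In particular, both bounds hold with a universal constant for all log-concave data. The first rate is optimal: there are $c>0$ and a sequence of Gaussian instances with $m\to\infty$ and $\KL(\Theta_r\|\bar\Theta)\ge c/\sqrt m$.
\end{theorem}

The KL divergence adds up the errors in all $d$ directions, including rotations of the eigenvectors. The proof gives $\|\bar\Sigma^{-1/2}\Sigma_r\bar\Sigma^{-1/2}-I\|_F=O(m^{-1/4})$. By Pinsker's inequality, the two Gaussians are also within $O(m^{-1/4})$ in total variation.

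The proof has three parts. First, the optimal attack, whose squared length is $m$, differs from an affine attack by a vector of squared length $O(\sqrt m)$. Second, it follows that $\Sigma_r$ nearly solves a matrix equation whose exact solution is $\bar\Sigma$. Third, that equation is stable, because it is the stationarity condition of a function that is convex along matrix exponentials.

\paragraph{Take-away Message} Under a thin-shell condition, and for large $m$, Euclidean adversarial training of this model essentially sees only the first two moments of the data.

\section{Further Analysis: Attacks in Other Norms}

Sign-based attacks correspond to $p=\infty$, and sparse attacks to $p=1$. We now return to the model of \citet{xiao}: in \eqref{eq:diag}, $\xi$ is standard Gaussian, and the $i$th column of $W$ is $\sqrt{w_i}>0$ times the $i$th column of $U$, for $i\le q$. We redefine $\bar\lambda_i$ for $i\le q$ as follows, and keep $\bar\lambda_i=\lambda_i$ for $i>q$.

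\paragraph{The case $2<p<\infty$} Let $L>0$, the numbers $\bar\lambda_i>0$ and the functions $u_i:[0,\infty)\to(0,\infty)$ solve
\begin{equation}\label{eq:lp}
\begin{gathered}
L\bar\lambda_i\,u_i(t)^{p-1}=\sqrt{\lambda_iw_i}\,t+w_iu_i(t),\\
\bar\lambda_i=\E\big(\sqrt{\lambda_i}\,|\xi_i|+\sqrt{w_i}\,u_i(|\xi_i|)\big)^2,\qquad
\sum_{i\le q}\E\,u_i(|\xi_i|)^p=\varepsilon^p .
\end{gathered}
\end{equation}
These are scalar equations with one-dimensional integrals, coupled only through $L$.

\paragraph{The case $p=\infty$} Let $\bar\lambda_i=\lambda_i+2\varepsilon\sqrt{2\lambda_iw_i/\pi}+\varepsilon^2w_i$.

\paragraph{The case $1\le p<2$} Let $\bar\lambda_i=\max\{\lambda_i,w_i/L\}$, where $\sum_{i\le q}(1/L-\lambda_i/w_i)_+=\varepsilon^2$. Put $m=L\varepsilon^2$, so that $m=\sum_i(1-\lambda_i/\bar\lambda_i)\le q$.

\begin{theorem}[Optimal solution under $\ell_p$ attacks]\label{thm:lp}
System \eqref{eq:lp} has a unique solution. Let $\bar\Theta_p=(\mu_*,U\diag(\bar\lambda_i)U^T)$. Then
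\[
\KL(\Theta_r\|\bar\Theta_p)\le\cL_p(\bar\Theta_p)-\cL_p(\Theta_r)\le
\begin{cases}
1/p,&2<p\le\infty,\\[2pt]
C_p\big(q\,m^{-\frac{2-p}{2p-2}}+\sqrt{m\log(2q)}\big),&1<p<2,\\[2pt]
\sqrt{2m\log(2q)},&p=1.
\end{cases}
\]
In particular, $\bar\Theta_\infty$ is the exact solution.
\end{theorem}

The first bound agrees at $p=2$ with the Gaussian case of Thm.~\ref{thm:risk}. For $p<2$ the bound is not dimension-free, but the error per latent dimension tends to zero as $m\to\infty$.

\paragraph{Take-away Message} The closed form \eqref{eq:closed} is stable under changes of the data distribution, but not under changes of the norm. It amplifies every attacked eigenvalue. For $p<2$, the leading-order solution raises only the eigenvalues below $w_i/L$.

\section{Conclusion}

The closed form of \citet{xiao} describes adversarial training with a per-sample Euclidean budget for all log-concave data and all linear generators, with an error whose worst-case order we determined. Other $\ell_p$ attacks lead to other formulas. We do not know the best constants in Thm.~\ref{thm:lp}, or whether there is a simple formula with dimension-free error for $p<2$. Nonlinear generators also remain open.

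\appendix
\section{Proof of the Theorems}
\label{app}

\subsection{Proof of Lemma \ref{lem:exist}}

Use the natural parameter $\theta=(\Sigma^{-1}\mu,-\frac12\Sigma^{-1})$, which ranges over an open convex set. Then $\ell(y;\Theta)=\Phi(\theta)-\langle\theta,(y,yy^T)\rangle$, where $\Phi$ is the log-partition function. Hence $\cL_p=\Phi+\Psi$ with $\Psi$ finite and convex.

If an admissible attack produces $y$ with mean and covariance $\Theta'=(\mu',\Sigma')$, where $\Sigma'\succ0$, then
\[
\cL_p(\Theta)\ge\E\,\ell(y;\Theta)=V(\Sigma')+\KL(\Theta'\|\Theta).
\]
Take $\Delta z$ uniform on the ball and independent of $x$. Then $\Sigma'=\Sigma_*+cWW^T\succ0$ for some $c>0$. The function $\KL(\Theta'\|\cdot)$ has compact sublevel sets, so a minimizer $\theta_r$ exists. The display also gives the last claim of the lemma.

At a minimizer, $-\nabla\Phi(\theta_r)\in\partial\Psi(\theta_r)$. Therefore
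\[
\cL_p(\Theta)-\cL_p(\Theta_r)\ge\Phi(\theta)-\Phi(\theta_r)-\langle\nabla\Phi(\theta_r),\theta-\theta_r\rangle=\KL(\Theta_r\|\Theta),
\]
which also proves uniqueness. \qed

\subsection{Proof of Thm. \ref{thm:risk}}

We begin with two lemmas on quadratic forms.

\begin{lemma}[Gaussian entropy]\label{lem:gauss}
If $\xi$ is standard Gaussian and $a_i\in[0,1]$ are not all zero, then $\Ent(\sum_ia_i\xi_i^2)\le1$.
\end{lemma}

\begin{proof}
Let $Q=\sum_ia_i\xi_i^2$ and $m=\E Q$. For $s>0$,
\[
s\log(s/m)-s+m=\int_0^\infty\big(e^{-ts}-e^{-tm}+t(s-m)e^{-tm}\big)\frac{dt}{t^2},
\]
since both sides vanish to first order at $s=m$ and have second derivative $1/s$. The integrand is nonnegative, so $\Ent(Q)=\int_0^\infty(\E e^{-tQ}-e^{-tm})t^{-2}dt$. Now
\[
\E e^{-tQ}=\prod_i(1+2ta_i)^{-1/2}\le(1+2t)^{-m/2}=\E e^{-t\chi^2_m},
\]
where $\chi_m^2$ has $m$ (real) degrees of freedom. With $\psi$ the digamma function,
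\[
\Ent(Q)\le\Ent(\chi_m^2)=m\big(\psi(m/2+1)-\log(m/2)\big)\le1,
\]
because $\psi(s+1)\le\log s+1/(2s)$.
\end{proof}

\begin{lemma}[Quadratic forms]\label{lem:quad}
Let $\xi$ be $\kappa$-thin-shell, and let $C$ depend only on $\kappa$.
\begin{enumerate}
\item[(a)] If $M\succeq0$, then $\|\xi^TM\xi-\tr M\|_{L^4}\le\kappa\sqrt{\|M\|_\op\tr M}$.
\item[(b)] Every real affine function $f$ of $\xi$ satisfies $\|f\|_{L^4}\le C\|f\|_{L^2}$.
\item[(c)] If the vector $\eta$ is affine in $\xi$ and $\E\eta\eta^T\preceq8I$, then for every square matrix $M$,
\[
\|\eta^TM\eta-\E\eta^TM\eta\|_{L^4}\le C\sqrt{\|M\|_\op\|M\|_{\tr}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $M=\int_0^{\|M\|_\op}\Pi_t\,dt$, where $\Pi_t$ projects on the eigenvalues above $t$. By Minkowski's inequality the left side is at most $\kappa\int_0^{\|M\|_\op}\sqrt{\operatorname{rank}\Pi_t}\,dt$. Now apply Cauchy--Schwarz.

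(b) This follows from \eqref{eq:thin} with $k=1$.

(c) Write $\eta=F\xi+b$, so $\|F\|_\op^2\le8$ and $|b|^2\le8$. For the quadratic term, apply (a) to the positive and negative parts of the symmetric part of $F^TMF$. By (b), the linear term has $L^4$ norm at most $C\|M\|_\op$, and $\|M\|_\op\le\|M\|_{\tr}$.
\end{proof}

We now prove the theorem in the normal form \eqref{eq:normal}. The first inequality in \eqref{eq:risk} is Lemma~\ref{lem:exist}.

\paragraph{Risk of the closed form} By Cauchy--Schwarz, $((1-a_i)\xi_i+\sqrt{a_i}\,\delta_i)^2\le(1-a_i)\xi_i^2+\delta_i^2$. Hence $\E\max_\delta|y|^2\le(d-m)+m=d$, that is, $\cL_2(\bar\Theta)\le V(I)$.

\paragraph{An admissible attack} We may assume $\Ent(Q)<\infty$. Let $g=A^{1/2}\xi$, so $Q=|g|^2$. Let $h=\sqrt{m/Q}$, with $h=1$ when $Q=0$. The attack $\delta=hg$ is admissible. Put
\[
J=\E y\xi^T=I+A^{1/2}\big(\E\delta\xi^T-A^{1/2}\big).
\]
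Then $\operatorname{Cov}(y)-JJ^T=\operatorname{Cov}(y-J\xi)\succeq0$. By the identity $\det(I+MM')=\det(I+M'M)$,
\[
\det J=\det J',\qquad J'=I-\E gg^T+\E[h\,gg^T].
\]
The matrix $J'$ is symmetric. For a unit vector $u$ we have $\E\langle u,g\rangle^2\le1$, so Jensen's inequality gives
\[
u^TJ'u=\big(1-\E\langle u,g\rangle^2\big)+\E\big[h\langle u,g\rangle^2\big]\ge\exp\E\big[\langle u,g\rangle^2\log h\big].
\]
Multiplying over an orthonormal eigenbasis of $J'$, we get $\log\det J\ge\E[Q\log h]=-\frac12\Ent(Q)$. By Lemma~\ref{lem:exist},
\[
\cL_2(\Theta_r)\ge V(JJ^T)\ge V(I)-\tfrac12\Ent(Q).
\]
This proves \eqref{eq:risk}.

\paragraph{Entropy bounds} The Gaussian bound is Lemma~\ref{lem:gauss}. In general, $\log t\le t-1$ gives $\Ent(Q)\le\operatorname{Var}(Q)/m$. Under \eqref{eq:thin} this is at most $\kappa^2$ by Lemma~\ref{lem:quad}(a).

\paragraph{Sharpness} In Sec.~\ref{sec:warm}, let $|\xi|^2$ equal $0$ with probability $\beta$ and $d/(1-\beta)$ otherwise. Then $r=\sqrt{1-\beta}$ and $\Ent(Q)=-ad\log(1-\beta)$. As $a\to0$, the ratio of the gap in \eqref{eq:warm} to $\Ent(Q)$ tends to $(1-\sqrt{1-\beta})/(-\log(1-\beta))$. This tends to $\frac12$ as $\beta\to0$. \qed

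\subsection{Proof of Thm. \ref{thm:shift}: Upper Bounds}

We work in the normal form and write $N=I-A$. The constants $c,C>0$ depend only on $\kappa$. We use operator monotonicity of the square root and three standard inequalities:
\begin{align}
\|\E\alpha\beta^T\|_F^2&\le\E|\alpha|^2\;\|\E\beta\beta^T\|_\op&&\text{for random vectors }\alpha,\beta,\label{eq:bessel}\\
\|(M+M')^{1/2}-M^{1/2}\|_F^2&\le\tr M'&&\text{for }M,M'\succeq0,\label{eq:ps}\\
\|(MM^T)^{1/2}-(M'M'^T)^{1/2}\|_F&\le\sqrt2\,\|M-M'\|_F&&\text{for square }M,M'.\label{eq:ay}
\end{align}
The first is Cauchy--Schwarz, applied row by row. The second is due to \citet{powers} and the third to \citet{araki}. We first prove the stability statement.

\begin{lemma}[Stability of the closed form]\label{lem:stab}
Assume $N\succ0$. For a symmetric $H$, put $Z=e^H$, $P=ZAZ$, $\Gamma=\sqrt{\tr P/m}$ and
\[
G=(ZN^2Z)^{1/2}+P/\Gamma-I .
\]
Then $\tr(e^H-I-H)\le\tr(HG)$.
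\end{lemma}

\begin{proof}
Let $\Omega(s)=\|Ne^{sH}\|_{\tr}+\sqrt m\,\|A^{1/2}e^{sH}\|_F-s\tr H$. We have
\[
e^{(s+t)H/2}=\tfrac12\big(e^{sH}+e^{tH}\big)\big[\cosh\big((s-t)H/2\big)\big]^{-1},
\]
and the last factor is a contraction. So both norms in $\Omega$ are midpoint convex in $s$, and $\Omega$ is convex.

The matrix $M_s=e^{sH}N^2e^{sH}$ is positive definite, and its derivative is $HM_s+M_sH$. Thus $\frac d{ds}\tr M_s^{1/2}=\tr(HM_s^{1/2})$. The second term of $\Omega$ has derivative $\tr(HP)/\Gamma$ at $s=1$. Hence $\Omega'(1)=\tr(HG)$.

Next, $\Omega(0)=\tr N+m=d$. Also $\|NZ\|_{\tr}\ge\tr(NZ)$, and $\sqrt m\,\|A^{1/2}Z\|_F\ge\tr(AZ)$ by Cauchy--Schwarz. So $\Omega(1)\ge\tr Z-\tr H$. The claim follows from $\Omega(1)-\Omega(0)\le\Omega'(1)$.
\end{proof}

\paragraph{Step 1: Reductions} By Thm.~\ref{thm:risk},
\begin{equation}\label{eq:kl}
2\KL(\Theta_r\|\bar\Theta)=\tr(\Sigma_r-I-\log\Sigma_r)+|\mu_r|^2\le\kappa^2 .
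\end{equation}
So $cI\preceq\Sigma_r\preceq CI$, and we may assume that $m$ exceeds a large constant depending on $\kappa$.

We may also assume that $N\succ0$ and that $\xi$ has a density. To see this, replace $A$ by $(1-\nu)A$, $m$ by $(1-\nu)m$, and $\xi$ by $\sqrt{1-\nu}\,\xi+\sqrt\nu\,\xi'$, with $\xi'$ an independent standard Gaussian. As $\nu\to0$ the new vector tends to $\xi$ in $L^8$, so it is eventually $(\kappa+1)$-thin-shell. The risks converge pointwise and are convex in the natural parameter, so they converge locally uniformly. The limit has a unique minimizer, so the minimizers converge.

\paragraph{Step 2: Optimality conditions} Put
\[
Z=\Sigma_r^{-1/2},\qquad X=Z(N\xi-\mu_r),\qquad P=ZAZ,\qquad\Gamma=\sqrt{\tr P/m}.
\]
By Step 1, $c\le\Gamma\le C$, $\|P\|_\op\le C$ and $\|P\|_F^2\le C\tr P\le Cm$.

The matrices $ZA^{1/2}$ and $P^{1/2}$ map the ball onto the same ellipsoid. So the attack on $\Theta_r$ maximizes $|X+P^{1/2}\delta|^2$ over $|\delta|^2\le m$. For $t>\|P\|_\op$ let
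\[
\delta(t)=(tI-P)^{-1}P^{1/2}X,\qquad Y(t)=X+P^{1/2}\delta(t)=(I-P/t)^{-1}X .
\]
Then $P^{1/2}Y(t)=t\,\delta(t)$. Since $X$ has a density, almost surely $|\delta(t)|^2$ decreases strictly from $\infty$ to $0$. Let $\gamma>\|P\|_\op$ be the root of $|\delta(\gamma)|^2=m$. Its law has no atoms, because $\{\gamma=t\}$ confines $X$ to a quadric.

The vector $\delta(\gamma)$ maximizes the strictly concave function $|X+P^{1/2}\delta|^2-\gamma|\delta|^2$. It is therefore the unique optimal attack. By Danskin's theorem and dominated convergence, $\cL_2$ is differentiable at $\Theta_r$, and its stationarity says that the attacked data have mean $\mu_r$ and covariance $\Sigma_r$. With $Y=Y(\gamma)$, we obtain
\begin{equation}\label{eq:opt}
\E Y=0,\qquad\E YY^T=I,\qquad Y^TPY=m\gamma^2,\qquad\E\gamma^2=\Gamma^2 .
\end{equation}
In particular $\Gamma\ge\|P\|_\op$. Define
\[
v=Y-X=PY/\gamma,\qquad\rho=1-\gamma/\Gamma,\qquad B=I-P/\Gamma\succeq0 .
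\]
Then
\begin{equation}\label{eq:X}
X=BY-\rho v,\qquad\E\rho=\tfrac12\E\rho^2 .
\end{equation}

\paragraph{Step 3: The optimal attack is nearly affine} Let $\beta\in(0,\frac12)$ be a small constant depending on $\kappa$. Choose $\gamma_0>\|P\|_\op$ with $\Pr(\gamma>\gamma_0)=\beta$. Put
\[
Y_0=Y(\gamma_0),\qquad v_0=Y_0-X=PY_0/\gamma_0,\qquad v_1=v-v_0=Y-Y_0 .
\]
The vectors $Y_0$ and $v_0$ are affine in $\xi$. We claim that
\begin{equation}\label{eq:affine}
\E Y_0Y_0^T\preceq8I,\qquad\E v_0v_0^T\preceq8I,\qquad
\|\rho\|_{L^4}\le\frac C{\sqrt m},\qquad\big\|\,|v_1|^2\big\|_{L^4}\le C\sqrt m .
\end{equation}

Let $F=(I-P/\gamma_0)^{-1}P$. Then $Y_0=Y-(\gamma^{-1}-\gamma_0^{-1})FY$, and $\|F\|_\op=(\|P\|_\op^{-1}-\gamma_0^{-1})^{-1}$. On the event $\{\gamma\le\gamma_0\}$ we therefore have $0\le(\gamma^{-1}-\gamma_0^{-1})\|F\|_\op\le1$. On this event, for every unit vector $u$,
\[
|\langle u,Y_0\rangle|\le|\langle u,Y\rangle|+|\langle Fu,Y\rangle|/\|F\|_\op .
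\]
By \eqref{eq:opt}, $\E[\langle u,Y_0\rangle^2;\gamma\le\gamma_0]\le4$. By Cauchy--Schwarz and Lemma~\ref{lem:quad}(b),
\[
\E[\langle u,Y_0\rangle^2;\gamma>\gamma_0]\le C\sqrt\beta\;\E\langle u,Y_0\rangle^2 .
\]
Fix $\beta$ so that $C\sqrt\beta\le\frac12$. This proves the first bound in \eqref{eq:affine}. The second follows since $\|P/\gamma_0\|_\op\le1$.

Let $\Xi=Y_0^TPY_0=\gamma_0^2|\delta(\gamma_0)|^2$. Lemma~\ref{lem:quad}(c) gives $\|\Xi-\E\Xi\|_{L^4}\le C\sqrt m$. The event $\{\Xi>m\gamma_0^2\}$ equals $\{\gamma>\gamma_0\}$, so both it and its complement have probability at least $\beta$. By Chebyshev's inequality, $|\E\Xi-m\gamma_0^2|\le C\sqrt m$. Hence
\begin{equation}\label{eq:Xi}
\|\Xi-m\gamma_0^2\|_{L^4}\le C\sqrt m .
\end{equation}
The function $t^2|\delta(t)|^2$ is nonincreasing, so $m\gamma^2=\gamma^2|\delta(\gamma)|^2$ lies between $m\gamma_0^2$ and $\Xi$. Thus $\|\gamma^2-\gamma_0^2\|_{L^4}\le C/\sqrt m$. It follows that $|\Gamma^2-\gamma_0^2|\le C/\sqrt m$, and so $\gamma_0\ge c$ because $m$ is large. Since $|\rho|\le|\gamma^2-\Gamma^2|/\Gamma^2$, the third bound follows.

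In an eigenbasis of $P$, each coordinate of $\delta(t)$ has constant sign and nonincreasing modulus. Therefore
\[
|v_1|^2\le\|P\|_\op|\delta(\gamma)-\delta(\gamma_0)|^2
\le C\,\big|\,|\delta(\gamma)|^2-|\delta(\gamma_0)|^2\big|
=C\,|m-\Xi/\gamma_0^2| .
\]
With \eqref{eq:Xi}, this proves the last bound in \eqref{eq:affine}.

We record two consequences. Let $R_0=\E[\rho^2v_0v_0^T]$ and $R_1=\E[\rho^2v_1v_1^T]$. By \eqref{eq:affine}, Cauchy--Schwarz and Lemma~\ref{lem:quad}(b),
\begin{equation}\label{eq:R}
\|R_0\|_\op\le C/m,\qquad\tr R_1\le C/\sqrt m .
\end{equation}

\paragraph{Step 4: The cross moment} Let $T=\E XY^T$. By \eqref{eq:opt} and \eqref{eq:X},
\[
B-T=\E[\rho\,vY^T]=\E[\rho\,v_1Y^T]+\E[\rho\,v_0v_1^T]+\E[\rho\,v_0Y_0^T].
\]
By \eqref{eq:bessel}, the squared Frobenius norms of the first two terms are at most $\tr R_1$ and $\|R_0\|_\op\E|v_1|^2$. Both are at most $C/\sqrt m$.

For the third term, let $\|M\|_F=1$ and $f=v_0^TMY_0=Y_0^TPMY_0/\gamma_0$. We have $\|PM\|_\op\le C$ and $\|PM\|_{\tr}\le\|P\|_F\le C\sqrt m$. So $|\E f|\le C\sqrt m$, and Lemma~\ref{lem:quad}(c) gives $\|f-\E f\|_{L^2}\le Cm^{1/4}$. By \eqref{eq:X} and \eqref{eq:affine}, $0\le\E\rho\le C/m$. Hence
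\[
|\E\rho f|\le\|\rho\|_{L^2}\|f-\E f\|_{L^2}+\E\rho\;|\E f|\le Cm^{-1/4}.
\]
Taking the supremum over $M$, we conclude that $\|T-B\|_F^2\le C/\sqrt m$. Since $B\succeq0$, \eqref{eq:ay} gives
\begin{equation}\label{eq:T}
\|(TT^T)^{1/2}-B\|_F^2\le C/\sqrt m .
\end{equation}

\paragraph{Step 5: The second moment} Let $S=\E XX^T\succ0$. The matrix $S-TT^T$ is the second moment of the regression residual $X-TY$. So
\begin{equation}\label{eq:res}
0\preceq S-TT^T\preceq\E(X-BY)(X-BY)^T=\E[\rho^2vv^T]\preceq2R_0+2R_1 .
\end{equation}
In particular, $D=S^{1/2}-(TT^T)^{1/2}\succeq0$.

We first show $\tr D\le C$. The vector $\eta=S^{-1/2}X$ is affine in $\xi$, with $\E\eta\eta^T=I$. Expand the inequality $(Y-\eta)^T(I-P/\gamma)(Y-\eta)\ge0$, using $(I-P/\gamma)Y=X$ and $Y^TPY=m\gamma^2$. This gives
\[
2\eta^TX\le|Y|^2+|\eta|^2-m\gamma-\frac{\eta^TP\eta}\gamma\le|Y|^2+|\eta|^2-2\sqrt{m\,\eta^TP\eta}.
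\]
The variable $\eta^TP\eta$ has mean $m\Gamma^2$, and its variance is at most $Cm$ by Lemma~\ref{lem:quad}(c). Apply $\sqrt t\ge1+\frac12(t-1)-\frac12(t-1)^2$ to $t=\eta^TP\eta/(m\Gamma^2)$. We get $\E\sqrt{m\,\eta^TP\eta}\ge m\Gamma-C$. Hence
\[
\tr S^{1/2}=\E\eta^TX\le d-m\Gamma+C .
\]
On the other hand, $\tr(TT^T)^{1/2}\ge\tr T=d-m\E\gamma\ge d-m\Gamma$. So $\tr D\le C$.

Let $D_1=(TT^T+2R_1)^{1/2}-(TT^T)^{1/2}$. By \eqref{eq:ps} and \eqref{eq:R}, $\|D_1\|_F^2\le C/\sqrt m$. By \eqref{eq:res} and \eqref{eq:R},
\[
S^{1/2}\preceq\big(TT^T+2R_1+Cm^{-1}I\big)^{1/2}\preceq(TT^T+2R_1)^{1/2}+Cm^{-1/2}I .
\]
Thus $0\preceq D\preceq D_1+Cm^{-1/2}I$. Taking the trace against $D$ gives
\[
\|D\|_F^2\le\|D\|_F\|D_1\|_F+Cm^{-1/2}\tr D .
\]
So $\|D\|_F^2\le C/\sqrt m$. Together with \eqref{eq:T}, this gives
\begin{equation}\label{eq:S}
\|S^{1/2}-B\|_F^2\le C/\sqrt m .
\end{equation}

\paragraph{Step 6: Conclusion} By \eqref{eq:opt} and \eqref{eq:X}, $Z\mu_r=-\E X=P\,\E[(\rho/\gamma)Y]$. Since $\gamma\ge\|P\|_\op$, \eqref{eq:bessel} yields $|Z\mu_r|^2\le\E\rho^2\le C/m$. Hence $|\mu_r|^2\le C/m$, which is the bound on the mean.

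Next, $S=ZN^2Z+(Z\mu_r)(Z\mu_r)^T$. By \eqref{eq:ps} and \eqref{eq:S}, the matrix $G=(ZN^2Z)^{1/2}-B$ satisfies $\|G\|_F^2\le C/\sqrt m$. Apply Lemma~\ref{lem:stab} with $H=\log Z$. Since $\|H\|_\op\le C$,
\[
c\|H\|_F^2\le\tr(e^H-I-H)\le\|H\|_F\|G\|_F .
\]
So $\|H\|_F^2\le C/\sqrt m$. Finally, $\Sigma_r=e^{-2H}$, and the identity in \eqref{eq:kl} gives
\[
\KL(\Theta_r\|\bar\Theta)\le C\|H\|_F^2+|\mu_r|^2\le C/\sqrt m .
\]
This proves the upper bounds. \qed

\subsection{Proof of Thm. \ref{thm:shift}: Lower Bound}

For $j\ge1$, let $n=2j^2$. Take $\xi=(\xi',\xi'')$ standard Gaussian in $\R^n\times\R^j$ and $A=\frac12I_n\oplus I_j$, so that $m=j^2+j$. This is the normal form of regular adversarial training with $\Sigma_*=\frac12I_n\oplus0$ and $\varepsilon^2=m$. By uniqueness and orthogonal invariance in each block, $\Theta_r=(0,sI_n\oplus s_0I_j)$.

Suppose that $j\KL(\Theta_r\|\bar\Theta)\to0$ along a subsequence. By the identity in \eqref{eq:kl}, both $s-1$ and $s_0-1$ are then $o(1/j)$.

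The attack $\delta=(\delta',\delta'')$ maximizes $|\xi'/2+\delta'/\sqrt2|^2/s+|\delta''|^2/s_0$. It spends the whole budget, so $|\delta''|^2=m-|\delta'|^2$. Up to a term free of $\delta'$, the objective is
\[
-\Big(\frac1{s_0}-\frac1{2s}\Big)|\delta'-b\xi'|^2,\qquad b=\frac{s_0}{\sqrt2\,(2s-s_0)},\qquad b^2=\frac12+o(1/j).
\]
For large $j$ the bracket is positive. So $\delta'$ is the projection of $b\xi'$ on the ball, and $|\delta''|^2=(m-b^2|\xi'|^2)_+$ for every optimal attack. By Danskin's theorem, stationarity in $s_0$ reads
\[
js_0=\E\big(m-b^2|\xi'|^2\big)_+ .
\]
Write $|\xi'|^2=2j^2+2j\zeta_j$. The variable $\zeta_j$ has mean $0$ and variance $1$, and it tends in law to a standard Gaussian $\zeta$. Moreover, $(m-b^2|\xi'|^2)/j-(1-\zeta_j)\to0$ in $L^2$. Dividing the last display by $j$ and using uniform integrability, we obtain $1=\E(1-\zeta)_+$. This is false, since $\E(1-\zeta)_+=1+\E(\zeta-1)_+>1$.

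Hence $\liminf_jj\KL(\Theta_r\|\bar\Theta)>0$. As $j\le\sqrt m$, the claim follows. \qed

\subsection{Proof of Thm. \ref{thm:lp}}

After an affine change of variables, $\mu_*=0$ and $U=I$. The attacked data are $y_i=\sqrt{\lambda_i}\,\xi_i+\sqrt{w_i}\,\Delta z_i$ for $i\le q$, and $y_i=\sqrt{\lambda_i}\,\xi_i$ otherwise. Let $\bar V=V(\diag(\bar\lambda_i))$. Then
\begin{equation}\label{eq:plug}
\cL_p(\bar\Theta_p)=\bar V-\frac d2+\E\max_{\|\Delta z\|_p\le\varepsilon}\sum_{i\le d}\frac{y_i^2}{2\bar\lambda_i}.
\end{equation}
By Lemma~\ref{lem:exist}, it is enough to bound the excess risk.

\paragraph{Solvability of \eqref{eq:lp}} For $b>0$ and $t\ge0$, let $u_i(t;b)$ be the positive root of
\[
b=\sqrt{\lambda_iw_i}\;t\,u^{1-p}+w_iu^{2-p}.
\]
The right side decreases strictly from $\infty$ to $0$, so the root is unique. It is nondecreasing in $t$, and it decreases continuously and strictly from $\infty$ to $0$ in $b$. The ratio $u_i/t$ is nonincreasing in $t$. This is clear if $\lambda_i=0$, and otherwise it follows from $bu^{p-2}=\sqrt{\lambda_iw_i}\,t/u+w_i$. In particular, all the moments below are finite.

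Let $s_i(b)=\E(\sqrt{\lambda_i}|\xi_i|+\sqrt{w_i}u_i(|\xi_i|;b))^2$. Then $b/s_i(b)$ increases continuously and strictly from $0$ to $\infty$. So each $L$ determines one $b_i$ with $b_i=Ls_i(b_i)$, and $\bar\lambda_i=s_i(b_i)$. As $L$ increases, $\sum_i\E u_i^p$ decreases continuously and strictly from $\infty$ to $0$. This determines $L$.

\paragraph{The case $2<p<\infty$} Write $u_i=u_i(|\xi_i|)$ and $\bar y_i=\sqrt{\lambda_i}|\xi_i|+\sqrt{w_i}u_i$. The function
\[
u\mapsto\frac{(\sqrt{\lambda_i}|\xi_i|+\sqrt{w_i}\,u)^2}{2\bar\lambda_i}-\frac Lpu^p
\]
increases on $[0,u_i]$ and decreases afterwards. Hence every admissible attack satisfies
\[
\sum_{i\le q}\frac{y_i^2}{2\bar\lambda_i}\le\sum_{i\le q}\frac{\bar y_i^2}{2\bar\lambda_i}+\frac Lp\Big(\varepsilon^p-\sum_{i\le q}u_i^p\Big).
\]
The right side has mean $q/2$. So $\cL_p(\bar\Theta_p)\le\bar V$ by \eqref{eq:plug}.

For the lower bound on $\cL_p(\Theta_r)$, use \eqref{eq:lp} to define
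\[
Q_i=Lu_i^p=\frac{\sqrt{w_i}\,u_i\bar y_i}{\bar\lambda_i},\qquad\alpha_i=\E Q_i\le1,\qquad
\tilde Q=\sum_{i\le q}Q_i,\qquad h=(\E\tilde Q/\tilde Q)^{1/p}.
\]
The attack $\Delta z_i=h\,u_i\sgn(\xi_i)$ has $\ell_p$ norm $\varepsilon$. The signs of the $\xi_i$ are independent of their moduli, so $y$ has mean zero and diagonal covariance. For $i\le q$ we have $|y_i|=\bar y_i+(h-1)\sqrt{w_i}u_i$. By Cauchy--Schwarz and then Jensen's inequality,
\[
\sqrt{\E y_i^2/\bar\lambda_i}\ge\frac{\E|y_i|\bar y_i}{\bar\lambda_i}=1-\alpha_i+\E[hQ_i]\ge\exp\E[Q_i\log h].
\]
Lemma~\ref{lem:exist} now gives $\cL_p(\Theta_r)\ge\bar V-\Ent(\tilde Q)/p$.

It remains to show $\Ent(\tilde Q)\le1$. We use the single-crossing argument of \citet{karlin}. As a function of $t=|\xi_i|$, $Q_i(t)$ is nondecreasing and $Q_i(t)/t^2$ is nonincreasing. So the mean-zero function $\alpha_it^2-Q_i(t)$ is nonpositive before some $t_0$ and nonnegative after it. For every convex $f$ on $[0,\infty)$ that is differentiable on $(0,\infty)$,
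\[
f(\alpha_it^2)-f(Q_i(t))\ge f'(Q_i(t))\big(\alpha_it^2-Q_i(t)\big)\ge f'(Q_i(t_0))\big(\alpha_it^2-Q_i(t)\big).
\]
Thus $\E f(Q_i)\le\E f(\alpha_i\xi_i^2)$. The $Q_i$ are independent, so in $\E[\tilde Q\log\tilde Q]$ we may replace them by $\alpha_i\xi_i^2$ one at a time, conditioning on the other coordinates. By Lemma~\ref{lem:gauss}, $\Ent(\tilde Q)\le\Ent(\sum_i\alpha_i\xi_i^2)\le1$.

\paragraph{The case $p=\infty$} The attack $\Delta z_i=\varepsilon\sgn(\xi_i)$ attains the maximum in \eqref{eq:plug}. It produces mean zero and covariance $\diag(\bar\lambda_i)$. Hence $\cL_\infty(\bar\Theta_\infty)=\bar V\le\cL_\infty(\Theta_r)$.

\paragraph{The case $1\le p<2$} Independently of $x$, choose $i\le q$ with probability $(1/L-\lambda_i/w_i)_+/\varepsilon^2$. Move that latent coordinate by $\pm\varepsilon$ with a uniform sign. This attack is admissible and produces covariance $\diag(\bar\lambda_i)$. So $\cL_p(\Theta_r)\ge\bar V$.

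For the upper bound, write $|\Delta z_i|=\varepsilon t_i$ with $\sum_it_i^p\le1$. We have $w_i/\bar\lambda_i\le L$, $\lambda_i/\bar\lambda_i\le1$ and $\sum_i\lambda_i/\bar\lambda_i=d-m$. So \eqref{eq:plug} gives
\[
\cL_p(\bar\Theta_p)-\bar V\le\E\max_t\sum_{i\le q}\Big(\sqrt m\,|\xi_i|t_i-\frac m2\big(t_i^p-t_i^2\big)\Big).
\]
Note that $t_i^2\le t_i^p$ and $\E\max_{i\le q}|\xi_i|\le\sqrt{2\log(2q)}$. For $p=1$ the sum is at most $\sqrt m\max_i|\xi_i|$, which proves the claim.

Let $1<p<2$ and $p'=p/(p-1)$. If $t_i>\frac12$, then $t_i\le2t_i^p$, so these indices contribute at most $2\sqrt m\max_i|\xi_i|$ in total. If $t_i\le\frac12$, then $t_i^p-t_i^2\ge(1-2^{p-2})t_i^p$. By Young's inequality, such an index contributes at most $C_p\,m^{1-p'/2}|\xi_i|^{p'}$. Since $1-p'/2=-\frac{2-p}{2p-2}$, taking expectations completes the proof. \qed

\end{document}
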